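\documentclass[a4paper,12pt]{amsart}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\usepackage{natbib,amssymb}

\def\ci{\!\perp\!}
\def\ra{\rightarrow}
\def\aa{\leftrightarrow}

\begin{document}

\title[]{Covariance-Concentration Graphs with Arbitrary Conditioning Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies graphs that are built with one independence test per pair of variables. Covariance graphs condition each pair on nothing, concentration graphs condition it on all the other variables, and Pe\~na's maximal covariance-concentration graphs mix the two tests along a partition. We ask for which choices of conditioning sets a Gaussian distribution can be recovered from the tests by tracing routes in the graph. We prove that this is possible if and only if the choice satisfies a combinatorial condition, which we call coherence and which can be checked in polynomial time. For a coherent choice, the pairwise and global Markov properties are equivalent for all regular Gaussian distributions, and every graph defines a smooth model with an explicit rational parameterization. Coherent choices give $2^{\Omega(n^2 \log n)}$ independence models over $n$ variables, more than any family of graphs with finitely many edge types.

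We then show that covariance, concentration and regression structures can be nested to any depth, and that the two Markov properties of the resulting graphs are equivalent for all compositional graphoids.

Finally, we show that the latter result does not extend to all coherent choices, even for strictly positive densities that satisfy composition and weak transitivity.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

Maximal covariance-concentration graphs (MCCGs) were introduced by \cite{Pena2013} as a common generalization of covariance and concentration graphs. Their pairwise Markov property refers to a partition of the variables. Two variables in different blocks are tested marginally, whereas two variables in the same block are tested given the rest of the block. Their global Markov property refers to triplex nodes: The middle node of a path $A, B, C$ is a triplex node unless both edges are undirected, that is, unless the three nodes lie in one block. Comparing the two definitions reveals that
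\begin{quote}
$B$ is a non-triplex node between $A$ and $C$ exactly when $B$ belongs to the conditioning set with which $A$ and $C$ are tested.
\end{quote}
This sentence mentions neither blocks nor edge types. It turns any choice of one conditioning set per pair into a separation criterion. So, which choices behave as covariance graphs, concentration graphs and MCCGs do? We have not found this question in the literature.

The usual approach goes in the opposite direction: One fixes a few edge types and a separation criterion, and then looks for suitable conditioning sets. In this way, \cite{Pena2014} proves the equivalence of the pairwise and global Markov properties for marginal AMP (MAMP) chain graphs, which include MCCGs as well as AMP and multivariate regression chain graphs. \cite{LauritzenSadeghi2018} give a single criterion for graphs with four types of edges, and prove the equivalence for the maximal chain mixed graphs among them. \cite{SadeghiWermuth2016} compare four choices of conditioning sets for regression graphs. These results hold for compositional graphoids. \cite{Pena2018} and \cite{MeekSadeghi2026} study further families, again with a fixed list of edge types. On the Gaussian side, partial correlation vines parameterize the correlation matrices with one conditioning set per pair \citep{KurowickaCooke2003}, and \cite{Boegeetal2021} prove smoothness when every pair is subject to at most one constraint, either marginal or given all the other variables. General Gaussian independence models need not be smooth \citep{DrtonXiao2010}.

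We present three results. In Section \ref{sec:coherent}, we characterize the choices of conditioning sets for which covariances can be computed by tracing routes (Theorem \ref{the:main}). The rules of \cite{Wright1934} for directed and acyclic graphs and the walk-sums of \cite{Malioutovetal2006} for concentration graphs are two instances. Our rule holds for every positive definite matrix, however strong the correlations, and it yields the equivalence of the Markov properties and a parameterization (Corollary \ref{cor:markov}). In Section \ref{sec:nested}, we replace the partition of a MCCG with a hierarchy of partitions, and prove the equivalence for compositional graphoids (Theorem \ref{the:nested}). This covers MAMP chain graphs as well as models that no graph with four types of edges induces. In Section \ref{sec:limits}, we show that Corollary \ref{cor:markov} cannot be derived from the graphoid properties, composition and weak transitivity (Theorem \ref{the:counter}).

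\section{Preliminaries}\label{sec:preliminaries}

We work with a finite set $V$ of nodes, and we identify a node with its singleton. We write $[\cdot]$ for the indicator of a statement. A graph is specified by its adjacencies alone, and it has no loops or multiple edges. A route of length $k \geq 0$ is a sequence $V_0, \ldots, V_k$ of nodes, possibly with repetitions, in which consecutive nodes are adjacent. Its inner nodes are the occurrences $V_1, \ldots, V_{k-1}$. If no graph is mentioned, then routes are taken in the complete graph.

An independence model is a compositional graphoid if it satisfies the following properties for pairwise disjoint sets:
\begin{itemize}
\item Symmetry $X \ci Y | Z \Rightarrow Y \ci X | Z$.
\item Decomposition and weak union $X \ci Y \cup W | Z \Rightarrow X \ci Y | Z \land X \ci Y | Z \cup W$.
\item Contraction $X \ci Y | Z \cup W \land X \ci W | Z \Rightarrow X \ci Y \cup W | Z$.
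\item Intersection $X \ci Y | Z \cup W \land X \ci W | Z \cup Y \Rightarrow X \ci Y \cup W | Z$.
\item Composition $X \ci Y | Z \land X \ci W | Z \Rightarrow X \ci Y \cup W | Z$.
\end{itemize}
It is a WTC graphoid if it also satisfies weak transitivity, i.e.\ $X \ci Y | Z \land X \ci Y | Z \cup A \Rightarrow X \ci A | Z \lor A \ci Y | Z$ for every node $A \notin X \cup Y \cup Z$. Strictly positive densities satisfy all these properties except possibly composition and weak transitivity, and regular Gaussian distributions satisfy all of them \citep{Studeny2005}. Given a positive definite matrix $\Sigma=(\sigma_{AB})$ and $A, B \notin Z$, let $\sigma_{AB|Z}=\sigma_{AB}-\Sigma_{AZ}\Sigma_{ZZ}^{-1}\Sigma_{ZB}$. A Gaussian distribution with covariance matrix $\Sigma$ satisfies $X \ci Y | Z$ if and only if $\sigma_{AB|Z}=0$ for all $A \in X$ and $B \in Y$.

A \emph{scheme} $c$ assigns a set $c(A,B)=c(B,A) \subseteq V \setminus \{A,B\}$ to every two nodes $A$ and $B$, possibly equal. One may think of it as a rule for filling a matrix with the numbers $\sigma_{AB|c(A,B)}$, the diagonal included. For $B \notin \{A,C\}$, let
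\[
t(A,B,C)=[B \in c(A,C)].
\]
An inner node $V_i$ of a route is a \emph{triplex node} if $t(V_{i-1},V_i,V_{i+1})=0$. The route is \emph{$Z$-open} if its triplex nodes are in $Z$ and its other inner nodes are outside $Z$. Equivalently,
\[
t(V_{i-1},V_i,V_{i+1}) \neq [V_i \in Z] \quad \text{for all } 0<i<k.
\]
The reverse and the subroutes of a $Z$-open route are $Z$-open. Given a scheme and a graph $G$, the separation $X \ci_G Y | Z$ means that $G$ has no $Z$-open route from a node in $X$ to a node in $Y$. By passing to a subroute, it suffices to consider routes in which the two end nodes do not occur as inner nodes. A distribution is Markovian with respect to $G$ if every separation is an independence in it, and it is faithful to $G$ if the converse holds too. The \emph{pairwise base} of $G$ consists of the statements $A \ci B | c(A,B)$ with $A$ and $B$ distinct and non-adjacent.

For distinct $A$ and $C$, there is no freedom in the definition of triplex node. If $G$ is the path $A, B, C$ plus isolated nodes, then no other definition makes $c(A,C)$ separate $A$ from $C$. The sets $c(A,A)$ govern the routes that turn back along an edge.

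\section{Coherent Schemes}\label{sec:coherent}

In this section, we determine the schemes that admit a tracing rule. The relevant condition is the following.

\begin{definition}
A \emph{detour} for two nodes $A$ and $B$, possibly equal, is a $c(A,B)$-open route from $A$ to $B$ of length at least two whose inner nodes are outside $\{A,B\}$. A scheme is \emph{coherent} if it has no detour.
\end{definition}

The absence of detours between distinct nodes says precisely that the pairwise base of every graph consists of separations. To see the necessity, remove the edge between $A$ and $B$ from the complete graph. Coherence can be checked in time $O(|V|^5)$, by running for each $A$ and $B$ a search whose states are the ordered pairs of nodes.

We now attach numbers to the nodes and edges. We draw the edge between $A$ and $B$ with an arrowhead at $A$ if and only if $A \notin c(B,B)$. Thus, every edge is bidirected, directed or undirected. Given $\Sigma$ and $A \neq B$, let $s_{AA}$, $s_{AB}$ and $s_{BB}$ be the entries of the partial covariance matrix of $A$ and $B$ given $c(A,B)$. The \emph{coefficients} of $\Sigma$ are $d_A=\sigma_{AA|c(A,A)}$ and
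\[
w_{AB}=w_{BA}=
\begin{cases}
s_{AB}/(d_A d_B) & \text{if } A \aa B,\\
s_{AB}/(s_{AA} d_B) & \text{if } A \ra B,\\
s_{AB}/(s_{AA}s_{BB}-s_{AB}^2) & \text{if } A - B.
\end{cases}
\]
Up to sign and factors $d$, these are a partial covariance, a regression coefficient and a concentration, respectively. Note that $w_{AB}=0$ if and only if $A \ci B | c(A,B)$.

Given any positive numbers $d$ and any symmetric numbers $w$, the \emph{weight} of a route $V_0, \ldots, V_k$ with $\tau$ triplex nodes is
\[
(-1)^\tau \, d_{V_0} w_{V_0V_1} d_{V_1} \cdots w_{V_{k-1}V_k} d_{V_k}.
\]
We want to add up the weights of the $Z$-open routes between two nodes. As there may be infinitely many, we write the sum in closed form. Let $M_Z$ be the matrix indexed by the ordered pairs of distinct nodes whose entry in row $QR$ and column $PQ$ is
\[
w_{QR} \, d_Q \, (t(P,Q,R)-[Q \in Z]),
\]
and whose other entries are zero. Let the vector $u_A$ have the entries $d_A w_{AR}$ at the pairs $AR$, let the vector $v_B$ have the entry $d_B$ at every pair $PB$, and let both be zero elsewhere. Then, $v_B^T M_Z^k u_A$ is the total weight of the $Z$-open routes of length $k+1$ from $A$ to $B$. For $A, B \notin Z$, define
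\[
\Phi_{AB|Z}(d,w)=[A=B] \, d_A + v_B^T (I-M_Z)^{-1} u_A.
\]
For small $w$, this is the absolutely convergent sum of the weights of all the $Z$-open routes from $A$ to $B$. The \emph{tracing rule} is the identity $\sigma_{AB|Z}=\Phi_{AB|Z}(d,w)$.

For instance, if every $c(A,B)$ is as large as possible, then the rule for $Z=\emptyset$ is the walk-sum expansion of the inverse of the concentration matrix. If $V$ is ordered and $c(A,B)$ consists of the other nodes that precede the later of $A$ and $B$, then it is Wright's rule.

\subsection{Correctness of the Tracing Rule}\label{sec:correctness}

The first four lemmas hold for every scheme.

\begin{lemma}\label{lem:nocancel}
Every $Z$-open route from $A$ to $B$ contributes a monomial with non-zero coefficient to the expansion of $\Phi_{AB|Z}$ in powers of $w$.
\end{lemma}

\begin{proof}
The monomial of a route determines how often each node occurs in it. The triplex nodes of a $Z$-open route are exactly its occurrences of nodes in $Z$. Hence, $Z$-open routes with the same monomial have the same sign.
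\end{proof}

Our main tool is a linear system in unknowns $x_Q$, $y_Q$ and $m_{QR}$ with $Q \neq R$. The latter play a role similar to that of the messages in Gaussian belief propagation. The equations are
\begin{align}
y_Q &= d_Q \Big( x_Q + \sum_{P \neq Q} m_{PQ} \Big), \label{eq:node}\\
m_{QR} &= w_{QR} \, d_Q \Big( x_Q + \sum_{P \neq Q} t(P,Q,R) \, m_{PQ} \Big). \label{eq:edge}
\end{align}
For each pair $QR$, choose any $b \in \{0,1\}$. In the presence of (\ref{eq:node}), the equation (\ref{eq:edge}) is equivalent to
\begin{equation}\label{eq:shift}
m_{QR} - w_{QR} \, d_Q \sum_{P \neq Q} (t(P,Q,R)-b) \, m_{PQ} =
\begin{cases}
w_{QR} \, d_Q \, x_Q & \text{if } b=0,\\
w_{QR} \, y_Q & \text{if } b=1.
\end{cases}
\end{equation}
If we choose $b=[Q \in Z]$, then the left-hand sides form the vector $(I-M_Z)m$.

\begin{lemma}\label{lem:reciprocity}
Any two solutions $(x,y,m)$ and $(x',y',m')$ of the system satisfy $x^T y' = x'^T y$.
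\end{lemma}

\begin{proof}
Let $o_{QR}=d_Q ( x_Q + \sum_P t(P,Q,R) m_{PQ} )$, so that $m_{QR}=w_{QR} o_{QR}$, and define $o'$ likewise. For every $Q$, the quantity $x_Q y'_Q + \sum_R m_{RQ} o'_{QR}$ equals
\[
d_Q \Big( x_Q x'_Q + x_Q \sum_P m'_{PQ} + x'_Q \sum_R m_{RQ} + \sum_{P,R} t(P,Q,R) \, m_{RQ} m'_{PQ} \Big),
\]
which is symmetric in the two solutions. So is $\sum_{Q,R} m_{RQ} o'_{QR} = \sum_{Q,R} w_{QR} o_{RQ} o'_{QR}$. Summing the former over $Q$ and subtracting the latter gives the result.
\end{proof}

\begin{lemma}\label{lem:criterion}
Fix $(d,w)$ and a positive definite matrix $\Sigma$. Assume that
\begin{itemize}
\item[(i)] for every $x$, the system has a solution with $y=\Sigma x$, and
\item[(ii)] every solution with $x=y=0$ has $m=0$.
\end{itemize}
Then, $I-M_Z$ is invertible and $\sigma_{AB|Z}=\Phi_{AB|Z}(d,w)$ for all $Z$ and $A, B \notin Z$.
\end{lemma}

\begin{proof}
By (i) and Lemma \ref{lem:reciprocity}, any solution $(x,y,m)$ satisfies $x^T \Sigma x' = x'^T y$ for all $x'$. Hence, every solution has $y=\Sigma x$.

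Let $(I-M_Z)m=0$. Set $x=0$ outside $Z$ and $y=0$ on $Z$, and define the remaining entries of $x$ and $y$ by (\ref{eq:node}). The result is a solution by (\ref{eq:shift}). Then, $\Sigma_{ZZ} x_Z = y_Z = 0$ and, thus, $x=y=0$. So, $m=0$ by (ii).

Now, let $x_A=1$, $x_Z=-\Sigma_{ZZ}^{-1}\Sigma_{ZA}$ and $x=0$ elsewhere. The solution given by (i) has $y_Z=0$ and $y_B=\sigma_{AB|Z}$. Moreover, (\ref{eq:shift}) reads $(I-M_Z)m=u_A$ and, thus, (\ref{eq:node}) reads $y_B=\Phi_{AB|Z}(d,w)$.
\end{proof}

\begin{lemma}\label{lem:local}
The point $d=1$, $w=0$ has a neighborhood $\mathcal U$ that the map $\Sigma(d,w)=(\Phi_{AB|\emptyset}(d,w))_{A,B}$ sends diffeomorphically onto a neighborhood of the identity among the positive definite matrices. For $(d,w) \in \mathcal U$, all the route sums converge absolutely, and $\Sigma(d,w)$ satisfies $\sigma_{AB|Z}=\Phi_{AB|Z}(d,w)$ for all $Z$ and $A, B \notin Z$.
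\end{lemma}

\begin{proof}
The matrix is symmetric, because reversing a route preserves its weight. Up to terms of order two in $w$, its entries are $d_A$ on the diagonal and $d_A w_{AB} d_B$ off the diagonal. So, the inverse function theorem applies. Since $I-M_\emptyset$ is invertible for small $w$, the system has exactly one solution for each $x$, and it has $y=\Sigma(d,w)x$. Now, apply Lemma \ref{lem:criterion}.
\end{proof}

The next three lemmas assume that $c$ is coherent. They rely on the following two facts. Let $A=V_0, \ldots, V_i$ be a $c(A,B)$-open route with $i \geq 1$ and $V_1, \ldots, V_i \notin \{A,B\}$. Then,
\begin{itemize}
\item[F1:] $t(V_{i-1},V_i,B)=[V_i \in c(A,B)]$, and
\item[F2:] $t(V_{i-1},V_i,V_{i-1})=[V_i \in c(A,A)]$ if $A=B$.
\end{itemize}
Otherwise, we would get a detour by appending $B$ to the route or by retracing it, respectively. We call a route \emph{one-way} if $t(V_{i-1},V_i,V_{i+1}) \neq t(V_{i-1},V_i,V_{i-1})$ at each of its inner nodes $V_i$.

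\begin{lemma}\label{lem:oneway}
If $c$ is coherent, then no one-way route visits a node twice.
\end{lemma}

\begin{proof}
Otherwise, there is a one-way route $A=V_0, \ldots, V_k=A$ with $k \geq 2$ in which $A$ is not an inner node. The subroute $V_0, V_1$ is $c(A,A)$-open. If $V_0, \ldots, V_i$ is $c(A,A)$-open and $0<i<k$, then so is $V_0, \ldots, V_{i+1}$, because F2 gives
\[
[V_i \in c(A,A)]=t(V_{i-1},V_i,V_{i-1}) \neq t(V_{i-1},V_i,V_{i+1}).
\]
Hence, the whole route is a detour, which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:loops}
Let $c$ be coherent and $A \neq B$. Let $A=V_0, \ldots, V_k=A$ be a $c(A,B)$-open route with $k \geq 2$ whose inner nodes are outside $\{A,B\}$. Then, $t(B,A,V_1)=t(B,A,V_{k-1})=t(B,A,B)$.
\end{lemma}

\begin{proof}
By reversing the route, it suffices to consider $V_1$. Assume that $t(B,A,V_1) \neq t(B,A,B)$. This means that $B, V_0, V_1$ is $c(B,B)$-open. Suppose that $B, V_0, \ldots, V_i$ is $c(B,B)$-open with $0<i<k$. Applying F1 to this route and to $V_0, \ldots, V_i$ gives
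\[
[V_i \in c(B,B)]=t(V_{i-1},V_i,B)=[V_i \in c(A,B)].
\]
So, $B, V_0, \ldots, V_{i+1}$ is $c(B,B)$-open as well. By induction, $B, V_0, \ldots, V_k$ is $c(B,B)$-open and, thus, it is one-way by F2. However, it visits $A$ twice, which contradicts Lemma \ref{lem:oneway}.
\end{proof}

\begin{lemma}\label{lem:inverse}
If $c$ is coherent and $(d,w) \in \mathcal U$, then the coefficients of $\Sigma(d,w)$ are $(d,w)$.
\end{lemma}

\begin{proof}
We compute the partial covariances by Lemma \ref{lem:local}. A $c(A,A)$-open route from $A$ to $A$ of positive length would contain a detour. Hence, $\sigma_{AA|c(A,A)}=d_A$.

Let $A \neq B$ and $Z=c(A,B)$. Cut a $Z$-open route with both ends in $\{A,B\}$ at its visits to $\{A,B\}$. By coherence, each piece is the edge between $A$ and $B$, or a closed route at $A$ or $B$ as in Lemma \ref{lem:loops}. Since $A \notin Z$, every inner occurrence of $A$ is a non-triplex node. By Lemma \ref{lem:loops}, an inner occurrence of $A$ next to $B$ is a non-triplex node if and only if $t(B,A,B)=1$, i.e.\ if and only if the edge has no arrowhead at $A$. The same holds with $A$ and $B$ exchanged. Let $\lambda_A$ be the total weight of the $Z$-open routes from $A$ to $A$ that avoid $B$, including the route of length zero. Define $\lambda_B$ similarly. Consider the following cases.

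\begin{description}
\item[Case 1] $A \aa B$. Then, the edge is not part of any longer $Z$-open route. So, $s_{AB}=d_A w_{AB} d_B$.

\item[Case 2] $A \ra B$. Then, a $Z$-open route from $A$ ends as soon as it reaches $B$, and any of the routes counted by $\lambda_A$ can be followed by the edge. So, $s_{AA}=\lambda_A$ and $s_{AB}=\lambda_A w_{AB} d_B$.

\item[Case 3] $A - B$. Then, the routes counted by $\lambda_A$ and $\lambda_B$ can alternate freely, joined by the edge. Let $\Lambda=\mathrm{diag}(\lambda_A,\lambda_B)$, and let $W$ be the $2 \times 2$ matrix with zero diagonal and off-diagonal entries $w_{AB}$. The partial covariance matrix of $A$ and $B$ given $Z$ is
\[
\Lambda + \Lambda W \Lambda + \Lambda W \Lambda W \Lambda + \ldots = (\Lambda^{-1}-W)^{-1}.
\]
Inverting it gives $w_{AB}=s_{AB}/(s_{AA}s_{BB}-s_{AB}^2)$.
\end{description}
In each case, $w_{AB}$ is the coefficient defined above.
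\end{proof}

We can now prove our main result. Its third statement shows that no other way of weighting the edges gives a tracing rule for an incoherent scheme.

\begin{theorem}\label{the:main}
The following statements are equivalent for any scheme $c$.
\begin{itemize}
\item[(a)] $c$ is coherent.
\item[(b)] For every positive definite $\Sigma$, with coefficients $(d,w)$, the matrix $I-M_Z$ is invertible and $\sigma_{AB|Z}=\Phi_{AB|Z}(d,w)$ for all $Z$ and $A, B \notin Z$.
\item[(c)] On some neighborhood of the identity matrix, there are continuous functions $w_{AB}=w_{BA}$ of $\Sigma$ that vanish exactly when $\sigma_{AB|c(A,B)}$ does and that, together with $d_A=\sigma_{AA|c(A,A)}$, satisfy $\sigma_{AB}=\Phi_{AB|\emptyset}(d,w)$ for all $A$ and $B$.
\end{itemize}
\end{theorem}

\begin{proof}
We first prove that (a) implies (b). Choose $b=t(R,Q,R)$ in (\ref{eq:shift}). The equations take the form $(I-N)m=g(x,y)$, where $g$ is linear. The entry of $N$ in row $QR$ and column $PQ$ is zero unless the route $R, Q, P$ is one-way. Thus, a non-zero entry of $N^k$ requires a one-way route of length $k+1$. So, $N^{|V|}=0$ by Lemma \ref{lem:oneway}. Consequently, for all values of $(d,w)$, the system is equivalent to (\ref{eq:node}) together with
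\[
m = m(x,y) := (I+N+\ldots+N^{|V|-1}) \, g(x,y).
\]
Note that $m(x,y)$ is linear in $(x,y)$ and polynomial in $(d,w)$. In particular, the condition (ii) in Lemma \ref{lem:criterion} holds.

Now, let $(d,w)$ be the coefficients of $\Sigma$. The condition (i) says that $(x,\Sigma x,m(x,\Sigma x))$ satisfies (\ref{eq:node}) for every unit vector $x$. This is a finite set of identities between rational functions of $\Sigma$, whose denominators do not vanish at any positive definite matrix. Near the identity matrix, $\Sigma=\Sigma(d,w)$ by Lemmas \ref{lem:local} and \ref{lem:inverse} and, thus, the identities hold. Being rational, they hold at every positive definite matrix. Then, (b) follows from Lemma \ref{lem:criterion}.

Clearly, (b) implies (c). Finally, assume (c). The functions $(d,w)$ take the value $(1,0)$ at the identity matrix. By continuity, they coincide near it with the inverse of the diffeomorphism in Lemma \ref{lem:local}. Therefore, for all $(d,w)$ near $(1,0)$, we have $\Phi_{AA|c(A,A)}=d_A$, and we have $\Phi_{AB|c(A,B)}=0$ whenever $A \neq B$ and $w_{AB}=0$. By Lemma \ref{lem:nocancel}, the first identity excludes the detours from $A$ to $A$. The second excludes those from $A$ to $B$, because they do not use the edge between $A$ and $B$.
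\end{proof}

\begin{corollary}\label{cor:markov}
Let $c$ be a coherent scheme, and let $G$ be any graph with $e$ edges.
\begin{itemize}
\item[(i)] A regular Gaussian distribution is Markovian with respect to $G$ if and only if it satisfies the pairwise base of $G$.
\item[(ii)] The covariance matrices of these distributions form a smooth manifold of dimension $|V|+e$. The coefficients of the nodes and edges of $G$ are global coordinates on it, and both the coordinate map and its inverse are rational.
\item[(iii)] Almost all of these distributions are faithful to $G$.
\end{itemize}
\end{corollary}

\begin{proof}
The pairwise base consists of separations by coherence. Conversely, assume that it holds, i.e.\ that $w$ vanishes on the missing edges. If $A \ci_G B | Z$, then $v_B^T M_Z^k u_A=0$ for all $k$. By the Cayley-Hamilton theorem, $(I-M_Z)^{-1}$ is a polynomial in $M_Z$. Hence, $\sigma_{AB|Z}=0$ by Theorem \ref{the:main}. This proves (i).

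By Theorem \ref{the:main}, the map from $\Sigma$ to its coefficients has the smooth left inverse $\Sigma(d,w)$. As the dimensions agree, it is a diffeomorphism onto an open set. It sends the matrices in (i) onto the intersection of this set with a coordinate subspace, which proves (ii). If $G$ has a $Z$-open route from $A$ to $B$, then the restriction of $\Phi_{AB|Z}$ to that subspace is a non-zero rational function by Lemma \ref{lem:nocancel}. Its zeros have measure zero, which proves (iii).
\end{proof}

\subsection{Discussion}\label{sec:discussion}

Once a coherent scheme is fixed, every regular Gaussian distribution is Markovian with respect to a unique smallest graph. That graph is found with one test per pair, and without assuming faithfulness. This extends a familiar feature of covariance and concentration graphs to a much larger collection of models, as the following proposition shows.

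\begin{proposition}\label{pro:count}
If $|V|=2k$, then graphs with coherent schemes induce at least $k^{k(k-1)/2}$ different independence models.
\end{proposition}

\begin{proof}
Split $V$ into two sets $X$ and $Y$ of size $k$. For distinct $A, B \in X$, let $c(A,B)$ be an arbitrary single node of $Y$. Let all the other sets be empty. A node of $X$ is always a triplex node and it belongs to no set $c(A,B)$. So, the inner nodes of a detour are in $Y$. No detour has exactly one inner node, by definition of $t$. If there are several, then each is next to a node of $Y$ and, thus, it is a triplex node. This puts two different nodes in $c(A,B)$, which is impossible. Hence, the scheme is coherent.

Let $G$ be the complete bipartite graph between $X$ and $Y$. Two distinct nodes $A, B \in X$ are separated by $c(A,B)$. The routes of length two show that every set that separates them meets $Y$ exactly in $c(A,B)$. So, the independence model determines the scheme.
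\end{proof}

In contrast, a family of graphs over $V$ with a fixed number of edge types induces only $2^{O(|V|^2)}$ models, whatever its separation criterion.

Theorem \ref{the:main} is an exact characterization for the tracing rule, and we do not claim the same for Corollary \ref{cor:markov}(i) taken alone. For the latter to hold for all graphs, it is necessary that there be no detours between distinct nodes. We do not know whether this is sufficient when there are detours from a node to itself.

\section{Nested Covariance-Concentration Graphs}\label{sec:nested}

A MCCG places concentration graphs inside the blocks of a covariance graph. In this section, we show that the construction can be iterated, and that Gaussianity is then not needed.

A \emph{hierarchy} is a family of non-empty subsets of $V$, called clusters, that includes $V$ and the singletons, and in which any two clusters are nested or disjoint. The maximal proper subclusters of a cluster $K$ with $|K| \geq 2$ partition it, and we call them its blocks.

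\begin{definition}
A scheme is \emph{nested} if there are a hierarchy and a subset $S_K \subseteq K$ for each cluster $K$ such that $t(A,B,C)=[B \in S_K]$, where $K$ is the smallest cluster that contains $A$, $B$ and $C$.
\end{definition}

The choice $S_K=\emptyset$ joins the blocks of $K$ by bidirected edges, and the choice $S_K=K$ joins them by undirected edges. If $K$ has two blocks and $S_K$ is one of them, then the edges are directed from that block to the other. In terms of edges, an inner node of a route is a triplex node if and only if it has an arrowhead on that one of its two edges whose smallest enclosing cluster is larger. If the two clusters coincide, then so do the two marks.

The pairwise base of a MCCG relative to a partition is obtained by taking $S_V=\emptyset$ and $S_K=K$ for the elements $K$ of the partition. For a MAMP chain graph, order the connectivity components compatibly with the directed edges. Take as clusters the undirected connectivity components, with $S_K=K$, the remaining connectivity components, with $S_K=\emptyset$, and the unions of the first $j \geq 2$ components, with $S_K$ the union of the first $j-1$. This gives the usual triplex nodes. For these graphs, separation by routes agrees with Pe\~na's separation by paths \citep[Lemma 3]{LauritzenSadeghi2018}.

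\begin{lemma}\label{lem:nestedcoherent}
Every nested scheme is coherent.
\end{lemma}

\begin{proof}
Consider a route from $A$ to $B$ of length at least two whose inner nodes are outside $\{A,B\}$. Let $K$ be the smallest cluster that contains all its nodes. If $A$ and $B$ are in different blocks of $K$, then let $V_i$ be an inner node that is next to a node of another block in the route. Otherwise, let $V_i$ be the first node outside the block of $A$ and $B$. In both cases, $K$ is the smallest cluster that contains $\{V_{i-1},V_i,V_{i+1}\}$, and also the smallest that contains $\{A,V_i,B\}$. So, $t(V_{i-1},V_i,V_{i+1})=[V_i \in c(A,B)]$, and the route is not a detour.
\end{proof}

The proof below uses the symmetry that exchanges conditioning and marginalization at some of the nodes. This is the hyperoctahedral action on gaussoids \citep{Boegeetal2019}, and it is closely related to partial inversion \citep{Wermuthetal2006}.

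\begin{theorem}\label{the:nested}
Let $c$ be a nested scheme, and let $G$ be any graph. A compositional graphoid contains the pairwise base of $G$ if and only if it contains all the separations in $G$.
\end{theorem}

\begin{proof}
The if part follows from Lemma \ref{lem:nestedcoherent}. For the only if part, it suffices by composition to consider separations between two nodes. For any $Z \subseteq V$, write $\langle A,B|Z \rangle$ when the graphoid contains $A \ci B | Z \setminus \{A,B\}$. This relation is symmetric in $A$ and $B$, it ignores whether $A$ and $B$ are in $Z$, and it has the following property.
\begin{itemize}
\item[$(*)$] Let $A \notin U$, and let $Z$ and $Z'$ agree outside $U \cup A$. If $\langle A,C|Z \rangle$ for all $C \in U$, then $\langle A,C|Z' \rangle$ for all $C \in U$.
\end{itemize}
To see it, let $Z_0=Z \setminus (U \cup A)$. Then, $A \ci U \cap Z | Z_0$ by intersection, and $A \ci U \setminus Z | Z_0 \cup (U \cap Z)$ by composition. So, $A \ci U | Z_0$ by contraction, and $(*)$ follows by weak union and decomposition.

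We prove by induction on $|V|$ that any relation with these three properties that contains the pairwise base contains every separation between two nodes. There is nothing to prove for $|V|=1$.

Let $D=S_V$. Replace every conditioning set $Z$ with the symmetric difference $Z \triangle D$, and every $S_K$ with $S_K \triangle (D \cap K)$. The three properties are preserved. Moreover, $t(P,Q,R)$ and $[Q \in Z]$ both change if $Q \in D$, and neither changes otherwise. So, the pairwise base and the separations are transformed in the same way as the relation. We can therefore assume that $S_V=\emptyset$.

Call an edge of $G$ crossing if it joins two blocks of $V$. An inner node that is next to a crossing edge in a route is a triplex node. Two nodes in different blocks have $c(A,B)=\emptyset$, whereas two nodes in a block $K$ have $c(A,B) \subseteq K$. Thus, the induction hypothesis applies to the subgraph $G_K$ induced by each block, with conditioning sets inside $K$.

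Let $A \ci_G B | Z$. Define the following sets.
\begin{itemize}
\item $H$ consists of $A$ and the nodes of $Z$ that are reached from $A$ by a $Z$-open route in $G$.
\item $T$ consists of $A$ and the nodes of $H$ that have a crossing edge to a node of $H$.
\item $U=(Z \setminus H) \cup B$.
\end{itemize}
No $Z$-open route leads from $A$ to $U$. A $Z$-open route from $A$ to a node of $H \setminus A$ can be continued along any crossing edge. This has two consequences. First, there is no crossing edge between $H$ and $U$. Second, every node of $T \setminus A$ is reached from $A$ by a $Z$-open route that ends with a crossing edge, and that can thus be continued along any edge. Hence, no $Z$-open route leads from $T$ to $U$.

Fix $E \in T$, and let $K$ be its block. Let $W=(H \setminus T) \cap K$ and $U'=U \cup (H \setminus T \setminus K)$. We show that $\langle E,F|W \rangle$ for every $F \in U'$.

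\begin{description}
\item[Case 1] $F \notin K$. Since $F$ is in $U$ or in $H \setminus T$, it has no crossing edge to $H$. So, it is adjacent to no node of $W \cup E$. The pairwise base gives $\langle F,C|\emptyset \rangle$ for all $C \in W \cup E$, and $(*)$ gives $\langle E,F|W \rangle$.

\item[Case 2] $F \in K$ and, thus, $F \in U$. Suppose that $G_K$ has a $W$-open route from $E$ to $F$. Take its first node in $U$, and the last node in $T$ before it. The nodes between them are in $K \setminus (T \cup U)$, where $W$ and $Z$ agree. This gives a $Z$-open route from $T$ to $U$, which is a contradiction. So, $\langle E,F|W \rangle$ by the induction hypothesis.
\end{description}

The sets $W$ and $Z \setminus T$ agree outside $U'$. Then, $\langle E,B|Z \setminus T \rangle$ by $(*)$. As this holds for all $E \in T$, applying $(*)$ to the node $B$ and the set $T$ gives $\langle A,B|Z \rangle$.
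\end{proof}

\subsection{Discussion}\label{sec:discussion2}

Theorem \ref{the:nested} puts no constraint on the adjacencies. In contrast, MCCGs and MAMP chain graphs forbid an induced subgraph $A - B - C$ in which $B$ has a spouse.

\begin{example}
Consider $A - B - C$ together with $B \aa D$, and the partition into $\{A,B,C\}$ and $\{D\}$. The path criterion of \cite{Pena2013} does not separate $A$ from $C$ given any set. The route criterion separates them given $B$, but not given $\{B,D\}$, because of the route $A, B, D, B, C$. This agrees with the criterion of \cite{LauritzenSadeghi2018} when the undirected edges are read as their dotted lines.
\end{example}

Deeper hierarchies produce new models, as the following example shows.

\begin{example}
Let $G$ be the star with center $B$ and leaves $A_1, \ldots, A_k$. Take the clusters $K_i=\{B,A_1,\ldots,A_i\}$, with $S_{K_i}=K_i$ for odd $i$ and $S_{K_i}=\emptyset$ for even $i$. Any two leaves $A_i$ and $A_j$ can be separated, and each of their separators contains $B$ if and only if $\max(i,j)$ is odd. Let $2 \leq i<j$. Then, the independence model is not invariant under exchanging $A_i$ and $A_j$. To see it, compare their separators from $A_1$ if $j-i$ is odd, and from $A_{i+1}$ if $j-i$ is even.

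A graph with the four types of edges of \cite{LauritzenSadeghi2018} that induces this model has no edge between two leaves. Moreover, no two of $A_2, \ldots, A_k$ can be joined to $B$ by the same set of edges. This is impossible for large $k$. The argument applies to any finite list of edge types, provided that the criterion is invariant under isomorphism and never separates adjacent nodes.
\end{example}

Note that we do not cover LWF chain graphs, whose criterion looks at whole sections of a route rather than at three consecutive nodes.

\section{Insufficiency of the WTC Graphoid Properties}\label{sec:limits}

In view of Corollary \ref{cor:markov} and Theorem \ref{the:nested}, one may expect the pairwise and global Markov properties to be equivalent for all coherent schemes and all WTC graphoids. In this section, we show that they are not.

All the indices below are taken modulo four. Let $K=\{B_i,D_i : 0 \leq i \leq 3\}$ and $V=K \cup \{A,C\}$. Write $T_i=A$ for even $i$ and $T_i=C$ for odd $i$. Let $L_i=\{A,C,B_{i-1},B_{i+1},D_i,D_{i+1}\}$. Consider the scheme
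\[
c(D_i,P)=\{B_i\} \text{ for all } P \in L_i, \qquad c(B_{i-1},T_i)=\{B_i,D_i\},
\]
with all the other sets empty. Table \ref{tab:steps} lists its non-triplex triples. After a step $PQ$, a $Z$-open route must continue to a node listed for that step if $Q \notin Z$, and to a node not listed if $Q \in Z$.

\begin{table}[ht]
\caption{The nodes $R$ with $t(P,Q,R)=1$.}\label{tab:steps}
\centering
\begin{tabular}{ll}
\hline
Step $PQ$ & Nodes $R$\\
\hline
$D_iB_i$ & $L_i$\\
$D_{i+1}B_i$, \ $B_{i+1}B_i$, \ $T_{i+1}B_i$ & $D_i$\\
$B_{i-1}B_i$ & $D_i$, $T_i$\\
$T_iB_i$ & $D_i$, $B_{i-1}$\\
$T_iD_i$ & $B_{i-1}$\\
$B_{i-1}D_i$ & $T_i$\\
any other step & none\\
\hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:examplecoherent}
The scheme above is coherent.
\end{lemma}

\begin{proof}
There are three kinds of pairs.

\begin{description}
\item[Case 1] The conditioning set is empty. By Table \ref{tab:steps}, an $\emptyset$-open route of length at least two leads from $D_i$ only to $L_i \cup D_{i-1}$, from $B_i$ only to $\{T_{i+1},D_{i-1},D_{i+1}\}$, and from $T_i$ only to some $D_j$ or to some $B_{j-1}$ with $T_j=T_i$. All these pairs of end nodes have non-empty conditioning sets.

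\item[Case 2] The pair is $D_i$ and $P \in L_i$, with set $\{B_i\}$. The second node of a detour from $D_i$ must be $B_i$ or $B_{i-1}$. After $B_i$, the third node is outside $L_i$. After $B_{i-1}$, it is $D_{i-1}$, which is outside $L_i$ too. In both cases, the route cannot continue. So, it does not reach $P$.

\item[Case 3] The pair is $B_{i-1}$ and $T_i$, with set $\{B_i,D_i\}$. A detour from $B_{i-1}$ does not return to $B_{i-1}$, and its second node must be $B_{i-2}$, $D_i$ or $B_i$. After $B_{i-2}$, it stops at $D_{i-2}$. After $D_i$, the third node is not $T_i$, and the route can go on only if that node is $B_i$. It then stops at a node outside $L_i$. After $B_i$, the third node is neither $T_i$ nor $D_i$, and the route can go on only if that node is $B_{i+1}$ or $D_{i+1}$. It then stops at $D_{i+1}$ or $T_{i+1}$. So, it does not reach $T_i$. \qedhere
\end{description}
\end{proof}

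Let $G$ be the graph in which, for every $i$, the node $T_i$ is adjacent to $B_i$ and $D_i$, and the node $B_i$ is adjacent to $D_i$ and $D_{i+1}$.

\begin{lemma}\label{lem:isolated}
Two nodes are separated in $G$ given all the other nodes if and only if they are $A$ and $C$.
\end{lemma}

\begin{proof}
By Table \ref{tab:steps}, the $K$-open routes from $A$ in $G$ proceed as follows, where $i$ is even and $j$ is arbitrary.
\begin{itemize}
\item The first step is $AB_i$ or $AD_i$.
\item The steps $AB_i$ and $D_{i+1}B_i$ continue to $A$ or $D_{i+1}$.
\item The step $AD_i$ continues to $A$ or $B_i$.
\item The step $B_iD_{i+1}$ continues to $B_i$ or $B_{i+1}$.
\item The steps $D_jB_j$ and the steps into $A$ do not continue.
\end{itemize}
These routes reach every node of $K$, and they never reach $C$. Hence, $A \ci_G C | K$. Stopping at the first visit to a node $Q \in K$ shows that $A$ and $Q$ are not separated given the rest. The same holds for $C$ and $Q$, by shifting the indices. Finally, let $Q, Q' \in K$ be distinct. Join two such routes at $A$, which is always a triplex node, and pass to a subroute between $Q$ and $Q'$ in which they are not inner nodes. This subroute is open given $V \setminus \{Q,Q'\}$.
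\end{proof}

\begin{theorem}\label{the:counter}
There are a coherent scheme and a graph $G$ over ten nodes, and a strictly positive density $q$, such that $q$ is a WTC graphoid and satisfies the pairwise base of $G$, but $q$ is not Markovian with respect to $G$.
\end{theorem}

\begin{proof}
Take the scheme and the graph above. By Lemma \ref{lem:examplecoherent} and Corollary \ref{cor:markov}, some regular Gaussian density $p$ is faithful to $G$. Let $h$ be a non-zero continuous function with support in $[-1,1]$ and integral zero. Let
\[
q(\xi)=p(\xi)+\epsilon \prod_{Q \in V} h(\xi_Q),
\]
where $\epsilon>0$ is small enough for $q$ to be positive. The densities $p$ and $q$ have the same marginals over every proper subset of $V$. So, they agree on every statement that does not involve all the nodes.

We show that $q$ satisfies no statement $X \ci Y | Z$ with $X$ and $Y$ non-empty and $X \cup Y \cup Z=V$. By weak union, it suffices to consider two nodes given the rest. If they are not $A$ and $C$, then they are dependent given the rest in $p$ by Lemma \ref{lem:isolated}, at every value of the rest since $p$ is Gaussian. The same is then true in $q$, because $q=p$ wherever a third coordinate is outside $[-1,1]$. If $q$ satisfied $A \ci C | K$, then both $p$ and $q$ would satisfy the identity
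\[
f(\xi_A,\xi_C,\xi_K) \, f(2,2,\xi_K)=f(\xi_A,2,\xi_K) \, f(2,\xi_C,\xi_K).
\]
This would give $q=p$, which is false.

Therefore, by Lemma \ref{lem:isolated}, the independencies in $q$ are those in $p$ except $A \ci C | K$ and its symmetric version. So, $q$ satisfies the pairwise base but it is not Markovian. It is a graphoid because it is strictly positive. It inherits composition and weak transitivity from $p$, because the missing statement is not the conclusion of a non-trivial instance of either: It has a single node on each side, and it involves all the nodes.
\end{proof}

\subsection{Discussion}\label{sec:discussion3}

It is known that Gaussian distributions obey rules of inference beyond the WTC graphoid properties \citep{LnenickaMatus2007,Sullivant2009}. Theorem \ref{the:counter} shows that such rules can be needed just to pass from a pairwise to a global Markov property. In particular, the method of \cite{Pena2013} for MCCGs, which derives the separations from the pairwise base by means of the WTC graphoid properties, extends to all nested schemes but cannot extend to all coherent ones. We leave open which schemes between these two classes admit such a derivation.

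\begin{thebibliography}{99}

\bibitem[Boege et al.(2019)]{Boegeetal2019}
Boege, T., D'Al\`i, A., Kahle, T. and Sturmfels, B. The Geometry of Gaussoids. \emph{Foundations of Computational Mathematics}, 19:775-812, 2019.

\bibitem[Boege et al.(2021)]{Boegeetal2021}
Boege, T., Kahle, T., Kretschmer, A. and R\"ottger, F. The Geometry of Gaussian Double Markovian Distributions. arXiv:2107.00134, 2021.

\bibitem[Drton and Xiao(2010)]{DrtonXiao2010}
Drton, M. and Xiao, H. Smoothness of Gaussian Conditional Independence Models. In \emph{Algebraic Methods in Statistics and Probability II}, 2010. arXiv:0910.5447.

\bibitem[Kurowicka and Cooke(2003)]{KurowickaCooke2003}
Kurowicka, D. and Cooke, R. A Parameterization of Positive Definite Matrices in Terms of Partial Correlation Vines. \emph{Linear Algebra and its Applications}, 372:225-251, 2003.

\bibitem[Lauritzen and Sadeghi(2018)]{LauritzenSadeghi2018}
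Lauritzen, S. and Sadeghi, K. Unifying Markov Properties for Graphical Models. \emph{The Annals of Statistics}, 46:2251-2278, 2018. arXiv:1608.05810.

\bibitem[Ln\v{e}ni\v{c}ka and Mat\'u\v{s}(2007)]{LnenickaMatus2007}
Ln\v{e}ni\v{c}ka, R. and Mat\'u\v{s}, F. On Gaussian Conditional Independence Structures. \emph{Kybernetika}, 43, 2007.

\bibitem[Malioutov et al.(2006)]{Malioutovetal2006}
Malioutov, D. M., Johnson, J. K. and Willsky, A. S. Walk-Sums and Belief Propagation in Gaussian Graphical Models. \emph{Journal of Machine Learning Research}, 7:2031-2064, 2006.

\bibitem[Meek and Sadeghi(2026)]{MeekSadeghi2026}
Meek, C. and Sadeghi, K. Characterizing and Identifying Separable Graphical Models. arXiv:2607.01057, 2026.

\bibitem[Pe\~na(2013)]{Pena2013}
Pe\~na, J. M. Learning AMP Chain Graphs and some Marginal Models Thereof under Faithfulness: Extended Version. arXiv:1303.0691, 2013.

\bibitem[Pe\~na(2014)]{Pena2014}
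Pe\~na, J. M. Marginal AMP Chain Graphs. \emph{International Journal of Approximate Reasoning}, 55:1185-1206, 2014. arXiv:1305.0751.

\bibitem[Pe\~na(2018)]{Pena2018}
Pe\~na, J. M. Unifying Gaussian LWF and AMP Chain Graphs to Model Interference. arXiv:1811.04477, 2018.

\bibitem[Sadeghi and Wermuth(2016)]{SadeghiWermuth2016}
Sadeghi, K. and Wermuth, N. Pairwise Markov Properties for Regression Graphs. \emph{Stat}, 5:286-294, 2016.

\bibitem[Studen\'y(2005)]{Studeny2005}
Studen\'y, M. \emph{Probabilistic Conditional Independence Structures}. Springer, 2005.

\bibitem[Sullivant(2009)]{Sullivant2009}
Sullivant, S. Gaussian Conditional Independence Relations Have No Finite Complete Characterization. \emph{Journal of Pure and Applied Algebra}, 213:1502-1506, 2009.

\bibitem[Wermuth et al.(2006)]{Wermuthetal2006}
Wermuth, N., Wiedenbeck, M. and Cox, D. R. Partial Inversion for Linear Systems and Partial Closure of Independence Graphs. \emph{BIT Numerical Mathematics}, 46:883-901, 2006.

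\bibitem[Wright(1934)]{Wright1934}
Wright, S. The Method of Path Coefficients. \emph{The Annals of Mathematical Statistics}, 5:161-215, 1934.

\end{thebibliography}

\end{document}
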